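# Sketch-Based Control: Rehashing Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashing is meant to let a reinforcement learning agent use more features than it can store. Its existing guarantees either concern the evaluation of a given policy or take exploration for granted. We study the whole control problem, exploration included, when the value function of every policy is approximately linear with weights of norm at most $B$. We give an agent that uses a simulator with checkpoints and returns an $\epsilon$-optimal policy, stored as one tug-of-war table of $O(AH^2B^2/\epsilon^2)$ counters per stage, where $A$ is the number of actions and $H$ is the horizon. All of its other memory is polylogarithmic, and its running time is quasi-polynomial. Earlier methods need either memory at least linear in the dimension or exponential time. The agent sees features only through tug-of-war sketches, but it keeps drawing new hash functions. We prove that this is essential: any agent that sees $n$ features through a fixed sketch of up to about $\sqrt{n/H^3}$ bits needs exponentially many steps, even with unlimited memory.

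## 1 Introduction

Tile coding and other exhaustive feature constructions often produce more features than fit in memory, and the usual remedy is to hash them into a small table. Bellemare, Veness and Bowling [3] proposed the tug-of-war sketch [1, 5] for this purpose. They analyzed the evaluation of a fixed policy, with an error governed by the norm of the weight vector and not by its length. Their evidence about learned policies was experimental. They also observed that the sketch loses its unbiasedness during learning, since each update to the table depends on values read from the same table.

Later theory does not close this gap. Random projections have been analyzed for policy evaluation [10, 14], and for policy iteration under assumptions that supply the exploration [10]. Pan et al. [15] avoid the bias of sketched features by retaining the full weight vector. Exploration itself is well understood when all policies have linear value functions. Yin et al. [21] and Weisz et al. [19] solve the problem in polynomial time with checkpoints, Weisz et al. [20] do so with polynomially many online episodes, and Ke et al. [11] give an efficient online method for deterministic dynamics. All of these keep core sets, data sets or matrices whose size is at least the dimension. Sparse sampling [12] needs little memory but takes time exponential in the horizon.

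Running one of these algorithms on hashed features does not work. Hashing into $m$ counters creates an approximation error of order $B/\sqrt m$, and control in dimension $m$ can amplify such an error by $\sqrt m$ [6, 13]. Enlarging the table does not shrink the product. In Theorem 2 we show that this is a real obstacle, for every fixed sketch and every algorithm run on top of it.

Our main result, Theorem 1, is that the obstacle disappears if the agent may redraw its hash functions. The construction has three parts. The first is an unbiased sketch of the weights that full-vector learning would produce, obtained by passing every self-referential read through an independent sketch. The second replaces a stored core set by a procedure that samples from one. The third builds this sampler by repeatedly doubling its reach, in the manner of Savitch's algorithm [16] and its pebble implementation [4]. To handle stochastic transitions we use the insight of Weisz et al. [20] that states in which the action barely matters can be skipped.

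Sutton and Barto [18] suggested that with hashing, memory should be set by what the task really demands and not by the size of the feature space. Theorem 1 proves a version of this claim for control. Up to polylogarithmic workspace, the agent learns within the tables that the sketch's variance bound would require just to store the answer.

## 2 Background

We consider a Markov decision process (MDP) with horizon $H\ge2$ and actions $\{1,\dots,A\}$, where $A\ge 2$. Its finitely many states are divided into stages $\mathcal S_1,\dots,\mathcal S_H$ and an absorbing terminal state $\bot$ that gives no reward. An action at stage $t$ leads to a random state of $\mathcal S_{t+1}\cup\{\bot\}$, with $\mathcal S_{H+1}=\emptyset$. Rewards are nonnegative and sum to at most one along any trajectory. The initial state is $s_1$. A policy $\pi$ maps states to distributions over actions and has value functions $V^\pi$ and $Q^\pi$. We fix a deterministic optimal policy $\pi^*$, with value $V^*$.

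Each state-action pair $x=(s,a)$ has a feature vector $\phi(x)\in\mathbb R^n$, with Euclidean norm $\|\phi(x)\|\le1$ and $\phi(\bot,a)=0$. We make the standard realizability assumption [13, 20, 21]: for some $B\ge1$ and $\eta\ge0$, every policy $\pi$ has a weight vector $\theta^\pi$ such that

$$\|\theta^\pi\|\le B\qquad\text{and}\qquad |Q^\pi(x)-\theta^\pi\cdot\phi(x)|\le\eta\quad\text{for all }x. \tag{1}$$

For a distribution $\nu$ over pairs and a parameter $\lambda>0$, let $\Sigma_\nu:=\mathbb E_\nu[\phi\phi^T]$ and $\Lambda_\nu:=\Sigma_\nu+\lambda I$. The *effective dimension* of the features is

$$d_{\rm eff}(\lambda):=\sup_\nu\operatorname{tr}(\Sigma_\nu\Lambda_\nu^{-1}).$$

It is at most the dimension of their span, and hence at most $n$. It can be far smaller.

### 2.1 Tug-of-War Hashing

Let $h:\{1,\dots,n\}\to\{1,\dots,m\}$ be drawn from a universal family. Independently, let $\xi\in\{-1,1\}^n$ be a vector of four-wise independent signs. Both can be stored in $O(\log nm)$ bits. The *sketch* of $u\in\mathbb R^n$ is the vector $\tilde u\in\mathbb R^m$ with entries $\tilde u_i:=\sum_{j:h(j)=i}\xi_ju_j$. We need only its first two moments [1, 5]:

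$$\mathbb E[\tilde u\cdot\tilde v]=u\cdot v,\qquad \operatorname{Var}[\tilde u\cdot\tilde v]\le \frac{2\|u\|^2\|v\|^2}{m}. \tag{2}$$

Both follow by writing the error as $\sum_{i<j}\mathbb I_{[h(i)=h(j)]}\xi_i\xi_j(u_iv_j+u_jv_i)$, whose terms are centered and uncorrelated. When $m=1$ the estimate is $(\xi\cdot u)(\xi\cdot v)$, and its second moment is at most $3\|u\|^2\|v\|^2$.

### 2.2 Agents with Bounded Memory

The agent has local access to a simulator [21]. It holds a number of *checkpoints*, each containing a state and initially set to $s_1$. It may copy a checkpoint. It may also apply an action to one, which reveals the reward and replaces the state by its successor.

A *table* is an array of counters together with its hash functions. The agent touches features only through the two operations used by hashed SARSA. For a pair $x$ whose state is in a checkpoint, it may add a multiple of $\tilde\phi(x)$ to a table, or take the inner product of $\tilde\phi(x)$ with a table. Either operation hashes each nonzero feature once.

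We measure time in simulator steps, table operations and arithmetic operations, and we measure memory in bits and checkpoints. The agent can draw uniform random integers. Features and rewards are binary fractions whose length is logarithmic in the problem parameters.

## 3 Tug-of-War with Rehashing

Fix an accuracy $\epsilon\in(0,1)$ and a number $d\ge1$, and let $N:=dABH/\epsilon$. We use the parameters

$$\Delta:=\frac{\epsilon}{8H},\quad q:=\frac{\epsilon}{16H^2},\quad R:=\lceil C\log N\rceil,\quad K:=22dR,\quad c:=\frac{q^2}{4KH^2}.$$

Since $1/c\le RN^{O(1)}$, the absolute constant $C$ can be chosen so that

$$A\,3^{-R}<c^2/3. \tag{3}$$

Let $\lambda:=2^{-J}$, where $J$ is the least integer for which

$$B\sqrt{\lambda K}\le \frac{q\Delta}{12H}. \tag{4}$$

Thus $J=O(\log N)$. Throughout this section we assume that

1. Equation 1 holds;
2. $d_{\rm eff}(\lambda)\le d$, which is always true for $d=n$;
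3. $\eta\le B\sqrt\lambda$, where $B\sqrt\lambda=\Theta\big(\epsilon^2/(H^4\sqrt{d\log N})\big)$.

Every call to a procedure below uses fresh randomness. When we speak of the distribution of a sampler, we mean the exact law of its output. We first allow integers of any size, and bound them in the proof of Theorem 1.

### 3.1 An Unbiased Sketch of Full-Vector Learning

Fix $\nu$, and write $\Sigma=\Sigma_\nu$ and $\Lambda=\Lambda_\nu$. In expectation, the Monte Carlo update on full feature vectors is $\theta\leftarrow\theta+\mathbb E_\nu[(Q^\pi-\theta\cdot\phi)\phi]$. Starting from zero, $1/\lambda$ such updates produce $W_\nu\,\mathbb E_\nu[Q^\pi\phi]$, where

$$W_\nu:=\sum_{j=0}^{1/\lambda-1}(I-\Sigma)^j.$$

For $\sigma\in[0,1]$ we have $(1-\sigma)^{1/\lambda}\le\lambda/(\sigma+\lambda)$ and $\sum_{j<1/\lambda}(1-\sigma)^j\le\min(1/\lambda,1/\sigma)$. Applying these to the eigenvalues of $\Sigma$ gives

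$$0\preceq I-W_\nu\Sigma\preceq\lambda\Lambda^{-1},\qquad \Lambda^{-1}\preceq W_\nu\preceq2\Lambda^{-1}. \tag{5}$$

Our first lemma applies $W_\nu$ without forming any vector of length $n$. It is a sampled version of the Newton–Schulz iteration [17].

**Lemma 1.** *There is a procedure which, given a sampler for $\nu$, a pair $x$, a scalar $\alpha$ and a table, adds to the table the sketch of $\alpha Z(x)$. The random vector $Z(x)\in\mathbb R^n$ is independent of that table and its hash functions, and*

$$\mathbb E Z(x)=W_\nu\phi(x),\qquad \mathbb E\|Z(x)\|^2\le2/\lambda^2.$$

*The procedure uses $N^{O(\log N)}$ operations and draws from $\nu$. Its recursion has depth $J$, with $O(1)$ checkpoints, numbers and hash functions per level.*

*Proof.* Let $W_i:=\sum_{j<2^i}(I-\Sigma)^j$. Then $\|W_i\|\le2^i$, $W_J=W_\nu$ and $W_{i+1}=2W_i-W_i\Sigma W_i$.

Set $Z_0(x):=\phi(x)$. Let $Z_{i+1}(x)$ be the average of $L:=16/\lambda^2$ independent copies of

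$$2Z_i(x)-\omega Z_i(x'). \tag{6}$$

Here $x'\sim\nu$. To obtain $\omega$, we draw new signs $\xi$ and another copy $Z_i'(x)$ of $Z_i(x)$. We then round $(\xi\cdot\phi(x'))(\xi\cdot Z_i'(x))$ at random to an adjacent integer, preserving its mean. Given $x'$, the three vectors at level $i$ are independent.

We claim that $\mathbb EZ_i(x)=W_i\phi(x)$ and $\mathbb E\|Z_i(x)\|^2\le2\cdot4^i$ for all $x$. This is clear for $i=0$. If it holds for $i$, then Equation 2 gives

$$\mathbb E[\omega\mid x']=\phi(x')^TW_i\phi(x),\qquad \mathbb E[\omega^2\mid x']\le6\cdot4^i+1\le7\cdot4^i.$$

The vector in Equation 6 therefore has mean $(2W_i-W_i\Sigma W_i)\phi(x)$. Its second moment is at most $16\cdot4^i+28\cdot16^i\le44\cdot16^i$. After averaging, $\mathbb E\|Z_{i+1}(x)\|^2\le4^{i+1}+44\cdot16^i/L\le2\cdot4^{i+1}$. This proves the claim, and we take $Z:=Z_J$.

To add the sketch of $\alpha Z_{i+1}(x)$ to a table, we process the $L$ copies in turn. For each one we draw $x'$ and compute $\omega$ by a recursive call on a new table with a single counter. We then make two recursive calls on the original table, with coefficients $2\alpha/L$ and $-\omega\alpha/L$. There are $O((3L)^J)=N^{O(\log N)}$ calls in all. $\square$

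### 3.2 Core Sets without Storage

We say that $\nu$ *covers* the pair $x$ if $\phi(x)^T\Lambda_\nu^{-1}\phi(x)\le K$. By the Cauchy–Schwarz inequality, a covered pair satisfies

$$|\theta\cdot\phi(x)|\le\sqrt K\,\|\Lambda_\nu^{1/2}\theta\|\quad\text{for all }\theta. \tag{7}$$

The next lemma turns any sampler into one that covers nearly all of its outputs. It repeatedly concentrates on the outliers, an idea related to outlier removal [7].

**Lemma 2.** *From a sampler for a distribution $\rho$ over pairs one can build a sampler for a distribution $\nu=\mathrm{Cover}(\rho)$ such that*

$$\rho\{x:\ \nu\text{ does not cover }x\}\le3^{-R}.$$

*A draw from $\nu$ uses $\exp(O(\log^3N))$ operations and draws from $\rho$, and a recursion of depth $O(\log^2N)$.*

*Proof.* We define samplers $\mu_r$ and randomized tests, for $r=0,\dots,R-1$ in turn.

The sampler $\mu_r$ makes up to $4^R$ draws from $\rho$ and returns the first that passes tests $0,\dots,r-1$. If none does, it returns $(\bot,1)$.

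Test $r$ estimates $w_r(x):=\phi(x)^TW_{\mu_r}\phi(x)$ by averaging $6/\lambda^2$ independent copies of $(\xi\cdot\phi(x))(\xi\cdot Z(x))$, where $Z$ comes from Lemma 1 applied to $\mu_r$. The estimate is unbiased and has variance at most one. The pair passes if the estimate exceeds $20d$. By Markov's inequality, it passes with probability at most $(w_r(x)+1)/(20d)$. By Chebyshev's inequality, it passes with probability at least $3/4$ whenever $w_r(x)>22d$.

Let $g_r$ be the probability that a draw from $\rho$ passes the first $r$ tests, and suppose that $g_r\ge4^{-R}$. Then $\mu_r$ finds such a draw with probability at least $1/2$, so the conditional law of these draws is at most $2\mu_r$. By Equation 5 and Assumption 2,

$$\mathbb E_{\mu_r}w_r=\operatorname{tr}(\Sigma_{\mu_r}W_{\mu_r})\le2d.$$

Hence $g_{r+1}\le g_r(4d+1)/(20d)\le g_r/4$. Since $g_r$ is nonincreasing, it follows in every case that $g_R\le4^{-R}$.

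Let $\nu$ be the uniform mixture of $\mu_0,\dots,\mu_{R-1}$, so that $\Lambda_{\mu_r}\preceq R\Lambda_\nu$. If $x$ is not covered, Equation 5 gives $w_r(x)\ge\phi(x)^T\Lambda_\nu^{-1}\phi(x)/R>22d$ for every $r$. Such a pair passes all $R$ tests with probability at least $(3/4)^R$. The uncovered pairs therefore have mass at most $(4/3)^Rg_R\le3^{-R}$.

A draw from $\mu_r$ makes $N^{O(\log N)}$ calls to $\rho$ and to the samplers of lower index, from recursion depth $O(J)$. There are $R=O(\log N)$ indices, which gives the stated costs. $\square$

### 3.3 Exploration by Doubling

For a policy $\pi$, define the set of states at which the action matters,

$$\mathcal I_\pi:=\{s:\ \max_aQ^\pi(s,a)-\min_aQ^\pi(s,a)\ge\Delta\},$$

and let $\mathcal I:=\mathcal I_{\pi^*}$. Let $\pi^\circ$ follow $\pi^*$ on $\mathcal I$ and take action 1 elsewhere. Each of its actions is within $\Delta$ of optimal, so

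$$V^*(s_1)-V^{\pi^\circ}(s_1)\le H\Delta. \tag{8}$$

The agent knows neither these sets nor $\pi^\circ$. They appear only in the analysis.

The sampler $\mathrm{Roll}(\nu)$ draws $(s,a)\sim\nu$ and a uniform $j\in\{1,\dots,H\}$. It takes action $a$ in $s$, then takes action 1 for $j-1$ further steps, and returns the state reached. For a set $X$ of nonterminal states, let $G_X(s,a)\in[0,H]$ be the expected number of later visits to $X$ when $a$ is taken in $s$ and action 1 is taken thereafter. Then $\mathrm{Roll}(\nu)(X)=\mathbb E_\nu G_X/H$.

**Lemma 3** (Based on the admissible-realizability lemma of Weisz *et al.* [20]). *Let $X\subseteq\mathcal I_\pi$ for some policy $\pi$. If $\mathrm{Roll}(\nu)(X)<c$, then $G_X(x)<q$ for every pair $x$ covered by $\nu$.*

*Proof.* Fix a stage $t$. Consider the policy that takes action 1 before stage $t$, takes an action minimizing $Q^\pi$ at stage $t$, and follows $\pi$ afterwards. Form a second policy by changing this one only on $X\cap\mathcal S_t$. There it mixes in an action maximizing $Q^\pi$, with the probability that raises the value by exactly $\Delta$. This is possible because $X\subseteq\mathcal I_\pi$.

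The action values of the two policies differ by exactly $\Delta\,G_{X\cap\mathcal S_t}$. Apply Equation 1 to both, sum over $t$, and set $B':=2HB/\Delta$. This gives a vector $\theta$ with $\|\theta\|\le B'$ and

$$|G_X-\theta\cdot\phi|\le2H\eta/\Delta\le B'\sqrt\lambda$$

at every pair. It follows that $\|\Lambda_\nu^{1/2}\theta\|\le(\mathbb E_\nu G_X^2)^{1/2}+2B'\sqrt\lambda$. Moreover, $\mathbb E_\nu G_X^2\le H^2\,\mathrm{Roll}(\nu)(X)<q^2/(4K)$. For a covered pair, Equations 7 and 4 now give

$$G_X(x)\le\sqrt{K\,\mathbb E_\nu G_X^2}+3B'\sqrt{\lambda K}<q/2+q/2.\qquad\square$$

For each state $u$ and each $k\ge0$ we define three samplers, $\rho_k^u$, $\nu_k^u$ and $\chi_k^u$. The sampler $\rho_0^u$ returns $u$, and

$$\nu_k^u:=\mathrm{Cover}(\rho_k^u\times\text{uniform action}),\qquad \chi_k^u:=\mathrm{Roll}(\nu_k^u).$$

The sampler $\rho_{k+1}^u$ draws $v\sim\chi_k^u$ and then $v'\sim\chi_k^{v}$. It returns one of $u,v,v'$ uniformly at random.

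Let $U_k^u$ be the set of states having an action not covered by $\nu_k^u$. Lemma 2 and Equation 3 give

$$\rho_k^u(U_k^u)<c^2/3. \tag{9}$$

In particular, $u\notin U_k^u$.

Composing two samplers doubles their reach but squares their probability of success. Covering restores that probability, so the loss does not compound.

To state this precisely, run $\pi^\circ$ from $u_0:=u$, and let $u_1,u_2,\dots$ be its later visits to $\mathcal I$. The $i$th *leg* of the trajectory consists of the states after $u_{i-1}$, up to and including $u_i$, or up to the end if there is no $u_i$. There are at most $H$ legs. Each is generated by the action $\pi^\circ(u_{i-1})$ followed by action 1. Let $P_k(u,X)$ be the probability that one of the first $2^k$ legs meets $X$.

**Lemma 4.** *Let $p_k:=(2^{k+1}-1)Hq$. For every $k\ge0$, state $u$, policy $\pi$ and set $X\subseteq\mathcal I_\pi$,*

$$\chi_k^u(X)<c\quad\Longrightarrow\quad P_k(u,X)\le p_k.$$

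*Proof.* We use induction on $k$, with the convention $p_{-1}=0$. Write $U=U_k^u$. We first show that

$$\Pr\big(u_i\in U\text{ for some }0\le i<2^k\big)\le2p_{k-1}. \tag{10}$$

For $k=0$ this holds because $u\notin U$. For $k\ge1$, let

$$Y:=\{v\in\mathcal I:\ v\in U\ \text{ or }\ \chi_{k-1}^v(U\cap\mathcal I)\ge c\}.$$

The definition of $\rho_k^u$ gives $\rho_k^u(U)\ge(c/3)\,\chi_{k-1}^u(Y)$. By Equation 9, $\chi_{k-1}^u(Y)<c$. The induction hypothesis then shows that the first $2^{k-1}$ legs avoid $Y$, and hence $U\cap\mathcal I$, except with probability $p_{k-1}$.

Suppose they do, and that $v=u_{2^{k-1}}$ exists. Since $v\in\mathcal I\setminus Y$, we have $\chi_{k-1}^v(U\cap\mathcal I)<c$. By the Markov property and the induction hypothesis at $v$, the next $2^{k-1}$ legs meet $U\cap\mathcal I$ with probability at most $p_{k-1}$. This proves Equation 10.

Now suppose $\chi_k^u(X)<c$. By Lemma 3, a leg starting from $u_i\notin U$ meets $X$ with conditional probability at most $G_X(u_i,\pi^\circ(u_i))<q$. Summing over at most $H$ legs gives $P_k(u,X)\le2p_{k-1}+Hq=p_k$. $\square$

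### 3.4 Control with Tug-of-War Tables

Let $k:=\lceil\log_2H\rceil$, $\nu:=\nu_{k+1}^{s_1}$ and $m:=\lceil704AH^2B^2/\epsilon^2\rceil$. Let $L'$ be the least power of two that is at least $2m/\lambda^2$. The agent fills one table per stage, working backwards as in policy search by dynamic programming [2]. For $t=H,\dots,1$, it does the following.

1. Create a zero table $\tilde\theta_t$ of $m$ counters, with new hash functions.
2. Let $\pi_t$ take action 1 at stages up to $t$, and act greedily with respect to the finished tables at later stages.
3. Repeat $L'$ times: draw $x\sim\nu$, obtain the return $y$ of one rollout of $\pi_t$ from $x$, and use Lemma 1 to add the sketch of $(y/L')Z(x)$ to $\tilde\theta_t$.

At a state $s\in\mathcal S_t$, the output policy $\hat\pi$ takes the first action maximizing $\tilde Q_t(s,a):=\tilde\theta_t\cdot\tilde\phi(s,a)$.

**Theorem 1.** *Under Assumptions 1–3, there is an agent whose output policy satisfies*

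$$\mathbb E\big[V^*(s_1)-V^{\hat\pi}(s_1)\big]\le\epsilon.$$

*It stores $H$ tug-of-war tables of $O(AH^2B^2/\epsilon^2)$ counters each, together with $O(\log^3N)$ further numbers, hash functions and checkpoints. Every counter, number and hash function takes $\operatorname{polylog}(nN)$ bits. The agent makes $\exp(O(\log^3N\cdot\log H))$ simulator steps and other operations.*

*Proof.* We analyze the agent described above.

*Exploration.* Let $U:=U_{k+1}^{s_1}$. Equation 9 gives $s_1\notin U$ and $\chi_k^{s_1}(U)<c^2\le c$. The first $2^k$ legs make up the whole trajectory after $s_1$. Lemma 4 therefore shows that, for every policy $\pi$,

$$\Pr\big(\pi^\circ\text{ visits }U\cap\mathcal I_\pi\big)\le p_k\le4H^2q=\epsilon/4. \tag{11}$$

The distribution $\nu$ and the set $U$ are not random, so Equation 11 applies to whichever policy the agent outputs.

*Regression.* Condition on the tables of the stages after $t$, and write $\Sigma,\Lambda,W$ for the matrices of $\nu$. The table $\tilde\theta_t$ is the sketch of a random vector $\hat\theta_t$ that is independent of its hash functions. By Lemma 1,

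$$\theta_t:=\mathbb E\hat\theta_t=W\,\mathbb E_\nu[Q^{\pi_t}\phi],\qquad \mathbb E\|\hat\theta_t-\theta_t\|^2\le\frac{2}{\lambda^2L'}\le\frac1m.$$

The vector $e:=\mathbb E_\nu[(Q^{\pi_t}-\theta^{\pi_t}\cdot\phi)\phi]$ satisfies $|v\cdot e|\le\eta\|\Sigma^{1/2}v\|$ for all $v$. Hence $e=\Sigma^{1/2}z$ for some $z$ with $\|z\|\le\eta$, and

$$\theta_t=W\Sigma\,\theta^{\pi_t}+W\Sigma^{1/2}z.$$

These matrices commute, so Equation 5 can be applied to their eigenvalues. With Assumption 3, it yields

$$\|\theta_t\|\le B+\eta/\sqrt\lambda\le2B,\qquad \|\Lambda^{1/2}(\theta_t-\theta^{\pi_t})\|\le B\sqrt\lambda+2\eta\le3B\sqrt\lambda.$$

The functions $Q^{\pi_t}$ and $Q^{\hat\pi}$ agree at stage $t$. By Equations 1 and 7,

$$|\theta_t\cdot\phi(s,a)-Q^{\hat\pi}(s,a)|\le4B\sqrt{\lambda K}\quad\text{for all }s\in\mathcal S_t\setminus U\text{ and all }a. \tag{12}$$

*Hashing.* For a fixed pair $x$, Equation 2 shows that $\tilde Q_t(x)$ is an unbiased estimate of $\theta_t\cdot\phi(x)$. Its variance is at most $2(4B^2+1)/m+1/m\le11B^2/m$. Let $e_t(s):=\max_a|\tilde Q_t(s,a)-\theta_t\cdot\phi(s,a)|$. For every fixed $s$,

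$$\mathbb E\,e_t(s)\le\sqrt{11AB^2/m}\le\frac{\epsilon}{8H}. \tag{13}$$

*Value of the policy.* The difference $D:=V^{\pi^\circ}-V^{\hat\pi}$ is at most one and satisfies

$$D(s)=\big[Q^{\hat\pi}(s,\pi^\circ(s))-Q^{\hat\pi}(s,\hat\pi(s))\big]+\mathbb E\big[D(s')\mid s,\pi^\circ(s)\big].$$

If $s\notin\mathcal I_{\hat\pi}$, the first bracket is less than $\Delta$. If $s\in\mathcal S_t\setminus U$, it is at most $8B\sqrt{\lambda K}+2e_t(s)$, by Equation 12 and the greediness of $\hat\pi$.

Unroll the identity along a trajectory $s_1,s_2,\dots$ of $\pi^\circ$, stopping at its first visit to $U\cap\mathcal I_{\hat\pi}$. With Equation 11, this gives

$$D(s_1)\le\frac\epsilon4+H\Delta+8HB\sqrt{\lambda K}+2\sum_{t=1}^H\mathbb E_{\pi^\circ}\,e_t(s_t).$$

The law of this trajectory does not depend on the tables. By Equation 13, the last term therefore has expectation at most $\epsilon/4$. The second and third terms are each at most $\epsilon/8$. Adding Equation 8 gives an expected loss of at most $7\epsilon/8$.

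*Time and memory.* By Lemma 2, a draw from $\nu_{j+1}^u$ or $\chi_{j+1}^u$ makes $\exp(O(\log^3N))$ draws at level $j$, from recursion depth $O(\log^2N)$. There are $O(\log H)$ levels. The total number of operations is thus bounded by a fixed $T=\exp(O(\log^3N\cdot\log H))$. The stack has $O(\log^3N)$ frames, each holding $O(1)$ checkpoints, numbers and hash functions.

It remains to bound the length of the numbers. Each integer $\omega$ in Equation 6 has conditional second moment at most $7/\lambda^2$. Let the agent stop and return an arbitrary policy if some $|\omega|$ exceeds $\sqrt{56T/\epsilon}/\lambda$. This happens with probability at most $\epsilon/8$, which brings the expected loss to at most $\epsilon$.

Until such a stop, every coefficient passed to a table is a product of at most $J$ of these integers, at most one return, and a signed power of two with exponent $O(\log^2N)$. Every counter is a sum of at most $nT$ such coefficients multiplied by signed features. All arithmetic can therefore be carried out exactly with $\operatorname{polylog}(nN)$ bits. $\square$

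When transitions are deterministic, a checkpoint can be replaced by the list of actions that leads to it. Theorem 1 then holds for an ordinary online agent, at a cost of $O(H\log A)$ bits per checkpoint and a factor of $H$ in time.

For $d=n$, the tolerated approximation error has the best possible dependence on $n$, up to a logarithmic factor. At $\eta$ of order $\sqrt{H/n}$, exponentially many steps are needed regardless of memory [6].

The sampler of Lemma 4 cannot be made to run in polynomial time while keeping polylogarithmic memory. With one-hot features on a time-unrolled directed graph, polynomially many of its draws decide reachability, with the checkpoints serving as pebbles. Edmonds et al. [8] show that this takes $2^{\Omega(\log^2v)}$ steps on graphs with $v$ vertices. We do not claim that the exponent in Theorem 1 is optimal.

## 4 Comparison with Fixed Hashing

Hashed SARSA draws its hash functions once and then learns from the hashed features. We now show that no agent of this form can match Theorem 1, whichever sketch and learning rule it uses.

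For $\ell$ divisible by four, a *matching* $M$ is a list of $\ell/4$ disjoint pairs from $\{1,\dots,\ell\}$. For $y\in\{-1,1\}^\ell$, let $M(y):=(y_iy_j)_{(i,j)\in M}$.

**Lemma 5** (Gavinsky *et al.* [9]). *There is a constant $c_1>0$ with the following property. Let $y$ be uniform on a subset of $\{-1,1\}^\ell$ of size at least $2^{\ell-\beta}$, where $1\le\beta\le c_1\delta\sqrt\ell$. Then the total variation distance between $M(y)$ and the uniform distribution, averaged over a uniformly random matching $M$, is at most $\delta$.*

**Theorem 2.** *There is a constant $c_0>0$ for which the following holds whenever $H\ge4$ and $b+\log_2(32H)\le c_0\sqrt{n/H^3}$. Let $\psi$ be any map from $\mathbb R^n$ to $b$-bit strings, possibly random but chosen independently of the MDP. Consider an agent with unlimited memory and checkpoints such that both it and its output policy see features only through $\psi$. If the agent makes at most $2^{H-4}$ simulator steps, then there is a deterministic MDP with two actions and $n$ features, satisfying Equation 1 with $\eta=0$ and $B=\sqrt{2H}$, on which*

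$$V^*(s_1)=1\qquad\text{and}\qquad\mathbb E\,V^{\hat\pi}(s_1)\le1/4.$$

*Proof.* We construct a random MDP. By averaging, it suffices to bound the expected value for each fixed $\psi$ and each fixed choice of the agent's randomness.

The MDP is a complete binary tree of depth $H$, whose edges are the state-action pairs. One path from the root is chosen uniformly at random, and only its last edge gives a reward, equal to one.

Let $\ell$ be the largest power of four with $\ell H\le n$, and give each stage its own block of $\ell$ features. For each stage $t$, draw a uniform $y_t\in\{-1,1\}^\ell$ and a uniform matching $M_t$, and let $z_t:=M_t(y_t)$. The path's edge at stage $t$ has feature vector $y_t/\sqrt\ell$ in block $t$. Every other edge at that stage has feature vector $y/\sqrt\ell$ in block $t$, where $y$ is drawn independently and uniformly subject to $M_t(y)=-z_t$.

Let $\theta_t$ equal $2y_t/\sqrt\ell$ on the $\ell/2$ matched coordinates of block $t$, and zero elsewhere. Then $\|\theta_t\|^2=2$, and $\theta_t\cdot\phi=1$ on the path's edge at stage $t$. On the other edges at that stage, the two terms of each matched pair cancel, so $\theta_t\cdot\phi=0$. Every $Q^\pi$ vanishes off the path and lies in $[0,1]$ on it. It is therefore represented exactly by a combination of the orthogonal vectors $\theta_t$ with coefficients in $[0,1]$. This proves Equation 1.

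Let $\delta:=1/(32H)$, and partition the sign vectors of block $t$ by their value under $\psi$. The cells with fewer than $\delta2^{\ell-b}$ elements have total mass at most $\delta$. If $c_0$ is small enough, Lemma 5 applies to all other cells, with $\beta=b+\log_2(1/\delta)$. Hence the triple consisting of $M_t$, $z_t$ and the sketch of the path's edge is within total variation distance $2\delta$ of the product of its marginals.

Now use the sketch of an edge off the path instead. Its sign vector is also marginally uniform and independent of $M_t$, and negating $z_t$ preserves uniformity. So this triple is within $2\delta$ of the same product.

Consider a second experiment, in which the path's edges receive features drawn in the same way as all other edges. In both experiments, the features off the path are generated from $(M_t,z_t)$ alone. The joint law of the path and all sketches thus differs between the experiments by at most $4\delta H=1/8$ in total variation.

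In the second experiment, the sketches are independent of the path. Until it takes the rewarding edge, the agent behaves as it would with no reward at all. That run tries at most $2^{H-4}$ final edges, and its output policy spreads a total probability of one over the final edges. The expected value is therefore at most $(2^{H-4}+1)2^{-H}\le1/8$. In the first experiment it is at most $1/4$. $\square$

For example, take $H=n^{0.01}$ and $\epsilon=1/4$. On these MDPs, the agent of Theorem 1 succeeds with $n^{0.04}\operatorname{polylog}(n)$ bits of memory and $\exp(O(\log^4n))$ steps. An agent using any fixed sketch of $n^{0.48}$ bits needs $2^{\Omega(n^{0.01})}$ steps.

## 5 Conclusion

We showed that when all policies have approximately linear value functions of bounded norm, a near-optimal policy can be learned inside tug-of-war tables whose number of counters does not depend on the number of features or states. Exploration and regression add only polylogarithmic memory. The agent must redraw its hash functions: collisions under one fixed sketch can make exploration exponentially hard, whereas independent sketches give unbiased access to what full-vector learning would compute.

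The result establishes how much memory suffices, and the agent is far too slow for practical use. It also assumes a finite horizon and, for stochastic transitions, a simulator with checkpoints. Whether a purely online agent can achieve the same memory bound in stochastic MDPs remains open.
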